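\documentclass[conference, letterpaper, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Tight Stability of Block Designs for Locally Private Distribution Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exactly optimal protocols for locally private distribution estimation are known to come from balanced incomplete block designs. We determine how much of this survives for nearly optimal protocols. Fix the privacy parameter, let the domain size $v$ be large, and consider an unbiased linear protocol whose squared error is within a factor $1+\delta$ of the optimum. For $\delta\ge Cv^{-3/2}$, we prove that its transition matrix lies within distance $O(\min\{1,v^{1/4}\sqrt\delta\})$ of a post-processed block design protocol, with repeated blocks allowed, and we construct protocols that attain this bound. The distance bounds the relative error of every entry by a row term plus a column term, and averages these terms. In this sense, designs remain necessary exactly when $\delta=o(v^{-1/2})$. Some power of $v$ is unavoidable even when errors are simply averaged over entries: for a small absolute constant $c>0$, there are protocols with $\delta=O(v^{-c})$ whose blocks are asymptotically uncorrelated with those of every design.
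\end{abstract}

\section{Introduction}

In local differential privacy (LDP), each user randomises their data before reporting it. For estimating a distribution on $[v]=\{1,\dots,v\}$, the best randomisers have a combinatorial description. Park, Nam and Lee~\cite{park} showed that block designs give optimal protocols, and Gentle~\cite{gentle} proved a converse. That converse analyses a case of equality, so it gives no information about a protocol that misses the optimum by any amount. We ask how large a loss it can tolerate.

\begin{definition}[Local randomiser~\cite{klnrs}]
An \emph{$\eps$-LDP randomiser} is a $b\times v$ transition probability matrix (TPM) $Q$, with $Q_{ij}$ the probability of output $i$ on input $j$, such that $Q_{ij}\le e^\eps Q_{ij'}$ for all $i,j,j'$. We discard zero rows and write $w_i=\frac1v\sum_jQ_{ij}$ for the probability of output $i$ on a uniform input.
\end{definition}

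Throughout, $\eps>0$ is fixed, $v$ is sufficiently large in terms of $\eps$, and implied constants depend only on $\eps$. All $n$ users hold independent samples from a distribution $\mu$ and apply the same randomiser with private coins. The server multiplies the empirical distribution of the outputs by a matrix $L$ with $LQ=I$, obtaining an unbiased estimate $\hat\mu$.

\begin{definition}[Excess risk]
Let $R(Q)=\inf_L\sup_\mu n\,\E\|\hat\mu-\mu\|_2^2$, and let $R^*$ be its minimum over $\eps$-LDP randomisers. The \emph{excess risk} of $Q$ is $R(Q)/R^*-1$.
\end{definition}

\begin{definition}[Designs]
Let $A$ be a $b\times v$ zero-one matrix with equal row sums and with all column sums equal to $r$. Its rows, viewed as subsets of $[v]$, are its \emph{blocks}, and may repeat. Its randomiser is
\[
(Q_A)_{ij}=\frac{1+(e^\eps-1)A_{ij}}{b+(e^\eps-1)r}.
\]
We call $A$ a \emph{balanced incomplete block design} (BIBD) if all pairs of points lie in equally many blocks. We call $A$ \emph{regular} if its block size is the optimal size $k=v/(e^\eps+1)+O(1)$ specified in Section~\ref{sec:near}.
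\end{definition}

Optimality is unaffected by relabelling outputs, or by splitting and merging proportional rows. We therefore compare $Q$ with the post-processings $MQ_A$ of design protocols, where $M$ is column-stochastic.

\begin{definition}[Distance from designs]\label{def:dist}
Let $\dist(Q)$ be the infimum of $\sum_iw_i\alpha_i+\frac1v\sum_j\beta_j$ over all BIBDs $A$, all column-stochastic $M$, and all $\alpha_i,\beta_j\ge0$ such that
\[
\left|\frac{(MQ_A)_{ij}}{Q_{ij}}-1\right|\le\alpha_i+\beta_j\qquad\text{for all }i,j.
\]
\end{definition}

If $\dist(Q)<\eta$, then by Markov's inequality we may discard rows of total probability at most $\sqrt\eta$, and at most $\sqrt\eta\,v$ columns, so that a design reproduces \emph{every} remaining entry of $Q$ to relative error $2\sqrt\eta$.

Our main result, Theorems~\ref{thm:upper} and~\ref{thm:lower}, is that for some constant $C$ and all $\delta\ge Cv^{-3/2}$,
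\begin{equation}\label{eq:main}
\sup\{\dist(Q): Q\text{ has excess risk at most }\delta\}=\Theta\bigl(\min\{1,\,v^{1/4}\sqrt\delta\}\bigr).
\end{equation}
In particular, \emph{excess risk at most $\delta$ forces $\dist(Q)\to0$ if and only if $\delta=o(v^{-1/2})$.} The upper bound assumes nothing about the form of $Q$ or its number of outputs. The lower bound is attained by regular matrices.

For regular matrices, the upper bound also shows that the blocks can be matched with those of a design while changing an $O(v^{1/4}\sqrt\delta)$ fraction of the entries on average. One might hope that this weaker conclusion has a version that does not depend on $v$. Theorem~\ref{thm:far} rules this out. It gives regular matrices with excess risk $O(v^{-c})$, where $c=10^{-6}$, such that no coupling with any design achieves an asymptotically larger overlap than drawing the two blocks independently.

\section{Prior work}

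Subset Selection~\cite{wang,yebarg} uses the design of all $k$-subsets. Hadamard Response~\cite{hr} and Projective Geometry Response~\cite{pgr} use much smaller designs. Park et al.~\cite{park} unified these protocols and showed that every BIBD with block size $k$ has risk $R^*$. Chai and Nayak~\cite{chai} expressed the risk through the spectrum of the TPM. Gentle~\cite{gentle} used their equality conditions to show that an optimal TPM with two values and $k$ large entries per row is the randomiser of a BIBD.

Subsequently, Paterson and Stinson~\cite{ps} identified the class of pure protocols with $(r,\lambda)$-designs. Pan~\cite{pan} obtained optimal protocols with at most $\binom v2+1$ outputs by weighting blocks, which is one reason to allow repeated blocks. These structural results concern exact identities. Nearly optimal protocols are constructed in~\cite{park,pgr,pan}, but we know of no earlier converse for them.

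The closest stability results concern pairwise independence. Following a question of Alon, Goldreich and Mansour~\cite{agm}, O'Donnell and Zhao~\cite{oz} bounded the total variation distance of a distribution on $\{\pm1\}^v$ from pairwise uniformity by a constant times the $\ell_2$ norm of its biases and pair correlations. For a well-conditioned correlation matrix, the corresponding norm in our problem has order $\sqrt{v\delta}$. A bound of that type is therefore informative only for $\delta=O(1/v)$. Our question is also a discrete relative of the Paulsen problem for frames~\cite{paulsen}.

We borrow several tools. The decomposition into two-valued rows is due to Kairouz, Oh and Viswanath~\cite{kov}. Repairing moments by mixing in a second distribution is the approach of~\cite{agm,oz}, and we build that distribution with Krivine's sine correction for Gaussian signs~\cite{krivine}. The row-plus-column norm in Definition~\ref{def:dist} appears in~\cite{vzp}. Theorem~\ref{thm:far} modifies tabulation hashing~\cite{cw} and ends with a spectral argument in the style of Forster~\cite{forster}. It is motivated by Malykhin's result~\cite{malykhin}, based on~\cite{aw}, that the Walsh system is close in $L_1$ to a space of low dimension.

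\section{Near-optimal local protocols}\label{sec:near}

Let $\one$ be the all-ones vector, $\one_S$ the indicator of a set $S$, $J=\one\one^\top$, and $\Pi=I-J/v$. For symmetric matrices that annihilate $\one$, eigenvalues and inverses are taken on $\one^\perp$. An $O(\cdot)$ term is measured in operator norm for matrices and entrywise for vectors.

Put $\gamma=e^\eps-1$, $s_*=1/(e^\eps+1)$ and $f(s)=\gamma^2s(1-s)/(1+\gamma s)^2$. Let $k$ be an integer maximising $f(k/v)$, and set
\[
\rho=\frac kv,\qquad \kappa=\frac{\gamma}{1+\gamma\rho},\qquad \sigma=\rho(1-\rho)\frac{v}{v-1}.
\]
In this notation $R^*=(v-1)/(\kappa^2\sigma)$~\cite{chai,park}. Direct expansion gives
\begin{equation}\label{eq:f}
f(s_*)-f(s)=f(s_*)\Bigl(\frac{1-s/s_*}{1+\gamma s}\Bigr)^2=\Theta\bigl((s-s_*)^2\bigr)\qquad(0\le s\le1).
\end{equation}
Hence $\rho=s_*+O(1/v)$ and $\rho\le1/2$.

Define the \emph{score} $\xi(i)\in\mathbb R^v$ of output $i$ by
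\[
Q_{ij}=w_i\bigl(1+\kappa\,\xi_j(i)\bigr).
\]
Let $Y$ be an output drawn from $w$, and write $\xi=\xi(Y)$ and $\Lambda=\E[\xi\xi^\top]/\sigma$. The entries of $\xi$ are $O(1)$ and sum to zero, and $\E\xi=0$. Post-processing replaces the score by its conditional expectation given the new output, so it can only decrease $\Lambda$ in the semidefinite order.

A row proportional to $\one+\gamma\one_S$, with $s=|S|/v$, has score
\begin{equation}\label{eq:score}
\xi^S=\frac{1+\gamma\rho}{1+\gamma s}(\one_S-s\one),\qquad \|\xi^S\|_2^2=\sigma(v-1)\frac{f(s)}{f(\rho)}\le\sigma(v-1).
\end{equation}
For a $k$-subset $B$ this is $\xi^B=\one_B-\rho\one$. For a BIBD of any block size, $\Lambda$ is a multiple of $\Pi$, so $\Lambda\preceq\Pi$ by~\eqref{eq:score}.

\begin{lemma}\label{lem:risk}
The risk $R(Q)$ is finite exactly when $\Lambda$ is invertible, and then
\[
\frac{\tr\Lambda^{-1}}{v-1}\le\frac{R(Q)}{R^*}\le\max_j\frac{\E\bigl[(1+\kappa\xi_j)\|\Lambda^{-1}\xi\|_2^2\bigr]}{\sigma(v-1)}.
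\]
\end{lemma}
\begin{IEEEproof}
We have $Q^\top\diag(w)^{-1}Q=J+\kappa^2\sigma\Lambda$, so $Q$ has a left inverse exactly when $\Lambda$ is invertible. By~\cite[Prop.~2.1]{chai} at the uniform distribution, $R(Q)\ge\tr(Q^\top\diag(w)^{-1}Q)^{-1}-1/v$. This is the lower bound.

For the upper bound, let column $i$ of $L$ be $\one/v+\Lambda^{-1}\xi(i)/(\kappa\sigma)$. On input $j$ its mean is $\one/v+\Pi e_j=e_j$. Its squared norm is $1/v+\|\Lambda^{-1}\xi(i)\|_2^2/(\kappa\sigma)^2$. The risk is the mean of this squared norm minus $\|\mu\|_2^2$, and $\|\mu\|_2^2\ge1/v$.
\end{IEEEproof}

For a regular matrix, $\|\xi\|_2^2=\sigma(v-1)$ and $\tr\Lambda=v-1$. Summing over the eigenvalues $\lambda$ of $\Lambda$, we then have
\begin{equation}\label{eq:regular}
\E\|\Lambda^{-1}\xi\|_2^2-\sigma(v-1)=\E\|\Lambda^{-1}\xi-\xi\|_2^2=\sigma\bigl(\tr\Lambda^{-1}-(v-1)\bigr)=\sigma\sum_\lambda\frac{(\lambda-1)^2}{\lambda}.
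\end{equation}

\begin{lemma}\label{lem:split}
Let $Q$ have excess risk at most $\delta$, where $\delta\ge v^{-2}$. There is a random set $S$, jointly distributed with $Y$, such that $\E[\xi^S\mid Y]=\xi$ and $\E(|S|/v-\rho)^2=O(\delta)$. Moreover, the eigenvalues of $\tilde\Lambda=\E[\xi^S(\xi^S)^\top]/\sigma$ satisfy $\sum_\lambda(\lambda-1)^2/\lambda\le\delta v$.
\end{lemma}
\begin{IEEEproof}
A row of $Q$, divided by its least entry, lies in the cube $[1,e^\eps]^v$. It is therefore a nonnegative combination of the vectors $\one+\gamma\one_S$. Splitting each row accordingly gives a randomiser with output $(Y,S)$, of which $Q$ is a post-processing. Thus $\E[\xi^S\mid Y]=\xi$ and $\tilde\Lambda\succeq\Lambda$. Lemma~\ref{lem:risk} gives $\tr\tilde\Lambda^{-1}\le(1+\delta)(v-1)$, and so by~\eqref{eq:score}
\[
\sum_\lambda\frac{(\lambda-1)^2}{\lambda}+(v-1)\Bigl(1-\frac{\E f(|S|/v)}{f(\rho)}\Bigr)=\tr\tilde\Lambda^{-1}-(v-1)\le\delta(v-1).
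\]
Both terms on the left are nonnegative. The first gives the eigenvalue bound, and the second gives the bound on $|S|$ by~\eqref{eq:f}.
\end{IEEEproof}

To \emph{pad} a random object with mass $t$ is to add a nonnegative measure of mass $t$ to its law and renormalise. We couple the result with the original by keeping the original value with probability $1/(1+t)$, independently of everything else, and otherwise sampling afresh from the added measure. For vectors with bounded entries, padding changes the conditional mean given $Y$ by $O(t)$.

\begin{lemma}\label{lem:complete}
Let $\eta>0$, and let $B$ be a random $k$-subset with $\E\xi^B=0$ and $\|\E[\xi^B(\xi^B)^\top]-\sigma\Pi\|\le\eta$. Then $B$ can be padded with mass $O(\eta)$ to give a random $k$-subset $B^*$ with $\E[\one_{B^*}\one_{B^*}^\top]=\rho^2J+\sigma\Pi$.
\end{lemma}
\begin{IEEEproof}
The matrix $E=\sigma\Pi-\E[\xi^B(\xi^B)^\top]$ has zero diagonal and zero row sums. Choose distinct points $x_1,y_1,\dots,x_k,y_k$ uniformly at random, and put
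\[
d_a=e_{x_a}-e_{y_a},\qquad H_{aa'}=d_a^\top Ed_{a'}/(8\eta).
\]
The $d_a$ are orthogonal with squared norm $2$, so $\|H\|\le1/4$. Let $G$ have unit diagonal and off-diagonal entries $\sin H_{aa'}$. It differs from $I+H-\diag(H)$ by a symmetric matrix whose absolute row sums are at most $\max_a\sum_{a'}|H_{aa'}|^3/6\le1/384$. Hence $G$ is positive definite.

Given the points, let $s_1,\dots,s_k$ be the signs of a centred Gaussian vector with covariance $G$. They have mean zero, and the arcsine identity gives $\E s_as_{a'}=\frac2\pi H_{aa'}$ for $a\ne a'$. Let $F$ contain $x_a$ if $s_a=1$ and $y_a$ otherwise, so that $\one_F=\frac12\sum_a(e_{x_a}+e_{y_a}+s_ad_a)$. Independent signs would make $F$ a uniform $k$-subset. Therefore
\[
\E[\one_F\one_F^\top]=\rho^2J+\sigma\Pi+\frac{k(k-1)}{16\pi\eta}\,\E\bigl[(d_1^\top Ed_2)\,d_1d_2^\top\bigr].
\]
The last expectation has zero diagonal. For $x\ne y$, let $(x',y')$ be a uniform pair of distinct points outside $\{x,y\}$. Since the row sums of $E$ vanish, the $(x,y)$ entry is
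\[
\frac{4\,\E[E_{xy}-E_{xy'}-E_{x'y}+E_{x'y'}]}{v(v-1)}
=\frac{4E_{xy}}{v(v-1)}\Bigl(1+\frac2{v-2}+\frac2{(v-2)(v-3)}\Bigr)=\frac{4E_{xy}}{v(v-3)}.
\]
Thus $\E[\one_F\one_F^\top]=\rho^2J+\sigma\Pi+\tau E$ with $\tau=\Theta(1/\eta)$. As $\E[\one_B\one_B^\top]=\rho^2J+\sigma\Pi-E$, it suffices to add the law of $F$ with mass $1/\tau$.
\end{IEEEproof}

\section{Stability of designs}

We now prove the upper bound in~\eqref{eq:main}. Lemma~\ref{lem:complete} requires every eigenvalue to be close to $1$, whereas Lemma~\ref{lem:split} controls only an average. We correct the outlying eigenvalues by a linear map, and then round the corrected scores to $k$-subsets while preserving their moments.

\begin{theorem}\label{thm:upper}
Let $\delta\ge v^{-3/2}$ and $\eta=\min\{1,v^{1/4}\sqrt\delta\}$. Every $\eps$-LDP randomiser $Q$ with excess risk at most $\delta$ has $\dist(Q)=O(\eta)$, witnessed by a BIBD of block size $k$. If $Q=Q_A$ for a regular $A$, then uniform blocks $B$ of $A$ and $B^*$ of this design can be coupled so that $\E|B\triangle B^*|=O(\eta v)$.
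\end{theorem}
\begin{IEEEproof}
If $\eta=1$, take any BIBD of block size $k$ and let every column of $M$ be $w$. Otherwise $\delta=\eta^2/\sqrt v$ with $v^{-1/2}\le\eta<1$. Take $S$ and $\tilde\Lambda$ from Lemma~\ref{lem:split}, and write $\zeta=\xi^S$ and $s=|S|/v$.

\emph{Step 1: correcting the spectrum.} Let $\varphi(\lambda)=1-\lambda^{-1/2}$ if $|\lambda-1|>\eta$, and $\varphi(\lambda)=0$ otherwise. Put $T=\varphi(\tilde\Lambda)$ and $|T|=|\varphi|(\tilde\Lambda)$, both annihilating $\one$. Then $y=\zeta-T\zeta$ satisfies
\[
\one^\top y=0,\qquad\E y=0,\qquad\E[yy^\top]=\sigma\Pi+O(\eta).
\]
When $|\lambda-1|>\eta$, we have $|\varphi(\lambda)|\le|\lambda-1|/\lambda$ and $1+\lambda\le3|\lambda-1|/\eta$. Lemma~\ref{lem:split} therefore gives
\[
\tr|T|+\tr(|T|\tilde\Lambda)\le3\delta v/\eta=3\eta\sqrt v.
\]
Define $p=\zeta^\top|T|\zeta/\sqrt v$ and $q_j=\sqrt v\,|T|_{jj}$. Then $\E p\le3\eta$ and $\frac1v\sum_jq_j\le3\eta$. Cauchy--Schwarz in an eigenbasis gives $|(T\zeta)_j|\le\sqrt{pq_j}$.

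\emph{Step 2: returning to the cube.} By~\eqref{eq:score}, $|\zeta_j-(\one_S(j)-\rho)|\le C_0|s-\rho|$ for a constant $C_0$. Set
\[
U=\bigl(1+C_0|s-\rho|/\rho\bigr)\sqrt{1+p/\rho},\qquad V_j=\sqrt{1+q_j/\rho},\qquad z_j=\frac{y_j}{UV_j}.
\]
Here $U$ is random and the $V_j$ are deterministic. Step~1 and Lemma~\ref{lem:split} give
\begin{equation}\label{eq:UV}
\E[U^2-1]=O(\eta),\qquad\frac1v\sum_j(V_j^2-1)=O(\eta).
\end{equation}
By Cauchy--Schwarz, $\rho(UV_j-1)\ge C_0|s-\rho|+\sqrt{pq_j}$. The right side bounds the distance from $y_j$ to $[-\rho,1-\rho]$. As $\rho\le1/2$, it follows that $z_j\in[-\rho,1-\rho]$. Both $|z_j-y_j|$ and $|y_j-\zeta_j|$ are at most $UV_j-1$, so
\begin{equation}\label{eq:entry}
|z_j-\zeta_j|\le(U^2-1)+(V_j^2-1).
\end{equation}
Also $\sum_jV_jz_j=0$, so $|\one^\top z|\le\sum_j(V_j-1)=O(\eta v)$ always.

\emph{Step 3: restoring the moments.} Pad $z$ by adding, for each outcome, the vectors $\pm\rho z$ with the probability of that outcome multiplied by
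\[
\frac12\Bigl(\frac{U^2-1}{\rho^2}\pm\frac{U-1}{\rho}\Bigr)\ge0.
\]
The added mass is $O(\eta)$. The padded vector $z'$ still lies in $[-\rho,1-\rho]^v$ and satisfies $\one^\top z'=O(\eta v)$. Let $D=\diag(1/V_j)$. Before renormalisation, the first two moments are $\E[Uz]=D\,\E y$ and $\E[U^2zz^\top]=D\,\E[yy^\top]D$. With $d=D\one$, we obtain
\[
\E z'=0,\qquad\E[z'z'^\top]=\sigma D^2-\sigma dd^\top/v+O(\eta).
\]

\emph{Step 4: rounding to a set.} Given $z'$, put each $j$ in a set $W$ independently with probability $\rho+z'_j$. The covariance of $\one_W$ has diagonal entries $\rho(1-\rho)$ and the same off-diagonal entries as that of $z'$. It therefore equals $\sigma I-\sigma dd^\top/v+O(\eta)$. By~\eqref{eq:UV}, $\|\Pi d\|_2^2\le\|d-\one\|_2^2=O(\eta v)$. Hence $x=\Pi\one_W$ satisfies
\[
\E x=0,\qquad\E[xx^\top]=\sigma\Pi+O(\eta),\qquad\E[x\mid z']=z'+O(\eta).
\]

\emph{Step 5: fixing the size.} If $|W|\ge k$, let $K$ be a uniform $k$-subset of $W$ and put $1-\phi=k/|W|$. Otherwise let $K$ be a uniform $k$-set containing $W$ and put $1-\phi=(v-k)/(v-|W|)$. Given $W$, the vector $\xi^K$ has mean $(1-\phi)x$ and covariance of norm at most $2\phi(1-\phi)$. We have $1-\phi\ge\rho$ and $\phi=O(\bigl||W|-k\bigr|/v)$. Consequently
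\[
\E[\phi^2\mid z']=O(\eta^2+1/v)=O(\eta^2),
\]
and in particular $\E[\xi^K\mid z']=z'+O(\eta)$.

Pad $K$ by multiplying the probability of each outcome $(W,K)$ by $1/(1-\phi)$. This adds mass $O(\eta)$. Before renormalisation, the first moment of $\xi^K$ is now $\E x=0$, and its second moment is $\E[(1-\phi)xx^\top]+O(\eta)$. For a unit vector $u\perp\one$, the independence in Step~4 gives $\E[\langle u,x\rangle^4\mid z']=O(\langle u,z'\rangle^4+1)$. Conditional Cauchy--Schwarz then yields
\[
\E[\phi\langle u,x\rangle^2]=O(\eta)\,\E[\langle u,z'\rangle^2+1]=O(\eta).
\]
So the score of the padded set has mean zero and second moment $\sigma\Pi+O(\eta)$.

\emph{Step 6: obtaining a design.} Apply Lemma~\ref{lem:complete} to get $B^*$. Each operation after Step~2 changes the conditional mean given $Y$ by $O(\eta)$. By~\eqref{eq:entry}, for all $i$ and $j$,
\begin{equation}\label{eq:final}
\bigl|\E[\xi^{B^*}_j\mid Y=i]-\xi_j(i)\bigr|\le\E[U^2-1\mid Y=i]+(V_j^2-1)+O(\eta).
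\end{equation}
The laws on $k$-subsets with second moment $\rho^2J+\sigma\Pi$ form a rational polytope. Replace the law of $B^*$ by a rational point of this polytope within total variation distance $\eta\min_iw_i$. This preserves~\eqref{eq:final}, and after clearing denominators $B^*$ is a uniform block of a BIBD $A^*$.

Let $M$ be the conditional law of $Y$ given $B^*$. Then
\[
(MQ_{A^*})_{ij}=w_i\bigl(1+\kappa\,\E[\xi^{B^*}_j\mid Y=i]\bigr).
\]
Since $Q_{ij}\ge e^{-\eps}w_i$, equations~\eqref{eq:UV} and~\eqref{eq:final} give $\dist(Q)=O(\eta)$. In the regular case, the left side of~\eqref{eq:final} equals $\Pr[j\in B\triangle B^*\mid Y=i]$, which proves the last claim.
\end{IEEEproof}

\section{Limits of necessity}

\subsection{A matching lower bound}

We divide the domain into about $\sqrt v/2$ groups. Each block of our example contains at most one whole group and meets the others almost proportionally. The whole groups alone then contribute slightly more variance than a design allows.

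\begin{theorem}\label{thm:lower}
There is a constant $C=C(\eps)$ such that, for every $\delta\ge Cv^{-3/2}$, some regular matrix $A$ gives a randomiser with excess risk at most $\delta$ and $\dist(Q_A)=\Omega(\min\{1,v^{1/4}\sqrt\delta\})$.
\end{theorem}
\begin{IEEEproof}
For rational $t\in[v^{-1/2},1]$ we construct a regular $A$ with excess risk $O(t^2/\sqrt v)$ and $\dist(Q_A)\ge\Omega(t)-O(v^{-1/2})$. The theorem follows by taking $t$ close to a small constant multiple of $\min\{1,v^{1/4}\sqrt\delta\}$, and then taking $C$ large.

\emph{Construction.} Partition $[v]$ into $m=\lfloor\sqrt v/2\rfloor$ groups $G_g$ of sizes $h_g\in\{h,h+1\}$, where $h=\lfloor v/m\rfloor$. Put $u_g=\one_{G_g}/\sqrt{h_g}$, and let $P$ project onto the zero-sum vectors that are constant on each group. Select at most one group, choosing $G_g$ with probability
\[
\theta_g=\frac{(1+t)\sigma}{(1-\rho)^2h}\Bigl(1-\frac{h_g}v\Bigr).
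\]
These probabilities sum to at most $1/2+o(1)$. If $G_g$ is selected, let $z=(1-\rho)\Pi\one_{G_g}/(1-h_g/v)$, which equals $1-\rho$ on $G_g$ and is $O(1/h)$ elsewhere. If no group is selected, let $z=0$. Then $\E z=0$ and $\E[zz^\top]=(1+t)\sigma P+O(1/h)$.

Give each group the target count $\sum_{j\in G_g}(\rho+z_j)$. The targets sum to $k$, and a selected group has target $h_g$. For the remaining groups, round the partial sums of the targets to adjacent integers, independently and without bias, and take differences. The errors are less than $2$, sum to zero, and have conditional mean zero and covariance at most $I$. Choose a block $B$ uniformly among the sets with these counts. Then $|B|=k$, $\E\xi^B=0$, and all probabilities are rational. Hence $B$ is a uniform block of a regular matrix $A$.

\emph{Risk.} The law of $B$ is invariant under permutations within groups. So $\Lambda$ preserves the range of $P$, and acts as a scalar $\lambda_g$ on the zero-sum vectors supported in $G_g$. The rounding errors contribute $O(1/h)$ to the covariance of $P\xi$, which gives
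\[
P\Lambda P=(1+t)P+O(1/h)=P+O(t).
\]
The diagonal of $\Lambda-\Pi$ is zero. Summing it over $G_g$ gives $(h_g-1)(\lambda_g-1)+u_g^\top(\Lambda-\Pi)u_g=0$, so $\lambda_g=1+O(t/h)$.

Let $\Delta=\|\Lambda^{-1}\xi\|_2^2-\sigma(v-1)$. By~\eqref{eq:regular}, $\E\Delta=O(t^2\sqrt v)$. Since $\|P\xi\|_2^2=O(h)$ always, we also have $|\Delta|=O(th+tv/h)=O(th)$. Now $\Delta$ depends only on the counts, and $\E|(P\xi)_j|=O(1/h)$. Therefore
\[
\E[\xi_j\Delta]=\E[(P\xi)_j\Delta]=O(t)=O(t^2\sqrt v).
\]
Lemma~\ref{lem:risk} bounds the excess risk by $O(t^2/\sqrt v)$.

\emph{Distance.} Let $Q'$ be a post-processed design protocol that satisfies Definition~\ref{def:dist} for $Q_A$, with $\sum_iw_i\alpha_i+\frac1v\sum_j\beta_j=\eta$. Write $w'_i$ and $\xi'(i)$ for its output probabilities and scores, taking $\xi'(i)=0$ on zero rows. These scores are $O(1)$, and $\sum_iw'_i\xi'(i)\xi'(i)^\top\preceq\sigma\Pi$. Averaging the entrywise bound over a row, and then substituting back, gives
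\[
w'_i=w_i\bigl(1+O(\alpha_i+\eta)\bigr),\qquad\xi'_j(i)=\xi_j(i)+O(\alpha_i+\beta_j+\eta).
\]
Let $F_g$ be the set of rows of $A$ that contain $G_g$. These sets are disjoint, $F_g$ has probability $\theta_g$, and $\xi_j(i)=1-\rho$ for $i\in F_g$ and $j\in G_g$. With $\bar\beta_g$ the mean of the $\beta_j$ over $G_g$, we obtain
\[
\sigma\ge\sum_{i\in F_g}w'_i\langle u_g,\xi'(i)\rangle^2\ge h_g\theta_g(1-\rho)^2-O\Bigl(h\sum_{i\in F_g}w_i\alpha_i+\bar\beta_g+\eta\Bigr).
\]
The first term on the right is $(1+t)\sigma+O(1/h)$. Averaging over $g$ and using $h/m=O(1)$ gives $t\sigma=O(\eta+1/h)$, as required.
\end{IEEEproof}

\subsection{Protocols uncorrelated with every design}

The obstruction in Theorem~\ref{thm:lower} occupies $O(\sqrt v)$ points of each block. With a larger excess risk, still polynomially small, the whole block can be unrelated to any design.

\begin{theorem}\label{thm:far}
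Let $c=10^{-6}$. There is a regular matrix $A$ with $O(v^{1+6c})$ rows such that $Q_A$ has excess risk $O(v^{-c})$ and the following holds. For every BIBD on $[v]$, of any block size $k^*$, and every coupling of a uniform block $B$ of $A$ with a uniform block $B^*$ of that design,
\[
\E|B\cap B^*|=\frac{kk^*}{v}+O(v^{1-c}).
\]
\end{theorem}

Independent blocks have expected overlap exactly $kk^*/v$. The proof uses a random set with nearly uncorrelated coordinates that is nevertheless close in $\ell_1$ to a space of low dimension. For the rest of this section, let $\eta=v^{-c}$ and $m=\lceil(\log_2v)/129\rceil$. Then $e^{-m/512}\le\eta^{12}$ and $me^{-m/6400}=O(\eta)$.

\begin{lemma}\label{lem:hash}
There are a subspace $\mathcal L\subseteq\mathbb R^v$ of dimension at most $2^{121m}$, and jointly distributed vectors $X\in\{-\rho,1-\rho\}^v$ and $\widehat X\in\mathcal L$, such that:
\begin{enumerate}
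\item $\E X=0$ and $\E[XX^\top]=\rho(1-\rho)\bigl((1-\omega)I+\omega\Gamma_0\bigr)$, where $0\le\omega\le\eta^{12}$ and $\Gamma_0\succeq0$ has unit diagonal;
\item $\E\|X-\widehat X\|_1=O(\eta v)$, and $\|\widehat X\|_\infty=O(m9^m)$ always.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $q=2^{320}$. At most $2^mq^{m-13m/32}$ words of $[q]^m$ agree with a given word in at least $13m/32$ positions. Greedy selection thus gives at least $2^{129m}\ge v$ words, any two of which agree in fewer than $13m/32$ positions. Identify each $j\in[v]$ with one such word $(j_1,\dots,j_m)$. Let $\mathcal L$ be spanned by the functions of $j$ that depend on at most $3m/8$ positions. Its dimension is at most $2^mq^{3m/8}=2^{121m}$.

Take independent variables $z_0$ and $z(a,x)$ in $\mathbb R/\mathbb Z$, for $a\in[m]$ and $x\in[q]$. Here $z_0$ is uniform, while $z(a,x)$ is zero with probability $3/4$ and uniform otherwise. Define
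\[
\Theta_j=z_0+\sum_{a=1}^mz(a,j_a),\qquad X_j=\one_{[0,\rho)}(\Theta_j)-\rho=\sum_{\ell\ne0}c_\ell\,e^{2\pi\mathrm i\ell\Theta_j}.
\]
The series converges in $L_2$, with $|c_\ell|\le1/|\ell|$ and $\sum_\ell|c_\ell|^2=\rho(1-\rho)$. For every $\ell\ne0$, the variable $\ell z(a,x)$ has the same law as $z(a,x)$.

Averaging over $z_0$ gives $\E X=0$ and makes distinct frequencies orthogonal. A position where $j$ and $j'$ differ contributes a factor $(3/4)^2$ at each frequency. Hence
\[
\E[X_jX_{j'}]=\rho(1-\rho)\Pr[j\text{ and }j'\text{ agree on }T],
\]
where $T\subseteq[m]$ contains each position independently with probability $7/16$. For fixed $T$, the zero-one matrix recording agreement on $T$ is positive semidefinite with unit diagonal. It equals $I$ when $|T|\ge13m/32$. By Hoeffding's inequality~\cite{hoeffding}, the remaining sets $T$ have probability $\omega\le e^{-m/512}$. This proves the first property.

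For the second, we approximate a square root of each Fourier term in $L_2$ and square the approximation. Fix $\ell\ne0$. Let $\chi(a,x)=e^{\pi\mathrm iu}$, where $u\in[-\frac12,\frac12)$ represents $\ell z(a,x)$. Its mean is $\nu=\frac34+\frac1{2\pi}$, and its variance is $1-\nu^2<\frac3{16}-\frac1{80}$. Consider the orthogonal expansion
\[
\Psi_{\ell j}=\prod_{a=1}^m\chi(a,j_a)=\sum_{T\subseteq[m]}\nu^{m-|T|}\prod_{a\in T}\bigl(\chi(a,j_a)-\nu\bigr),
\]
and let $\widehat\Psi_{\ell j}$ retain the terms with $|T|\le3m/16$. Then $|\widehat\Psi_{\ell j}|\le3^m$, $\E|\widehat\Psi_{\ell j}|^2\le1$, and
\[
\E|\Psi_{\ell j}-\widehat\Psi_{\ell j}|^2=\Pr\bigl[\mathrm{Bin}(m,1-\nu^2)>3m/16\bigr]\le e^{-m/3200}.
\]
Cauchy--Schwarz gives $\E|\Psi_{\ell j}^2-\widehat\Psi_{\ell j}^2|\le2e^{-m/6400}$. Since $e^{2\pi\mathrm i\ell\Theta_j}=e^{2\pi\mathrm i\ell z_0}\Psi_{\ell j}^2$, we set
\[
\widehat X_j=\operatorname{Re}\sum_{0<|\ell|\le2^m}c_\ell\,e^{2\pi\mathrm i\ell z_0}\widehat\Psi_{\ell j}^2.
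\]
Each term of $\widehat\Psi_{\ell j}^2$ depends on at most $3m/8$ positions of $j$, so $\widehat X\in\mathcal L$. The retained coefficients have absolute sum $O(m)$, and the omitted Fourier tail has $L_2$ norm $O(2^{-m/2})$. Thus $|\widehat X_j|=O(m9^m)$ and $\E|X_j-\widehat X_j|=O(me^{-m/6400})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:far}]
We sample rows from Lemma~\ref{lem:hash}, make them regular, and append further rows to control the small eigenvalues. Write $\|\cdot\|_*$ for the trace norm.

\emph{Sampling.} Let $t=\lceil\eta^{-6}\rceil$, and take $N=tv$ independent copies $(X^i,\widehat X^i)$. Put $\Gamma=\E[XX^\top]$ and $\Gamma_N=\frac1N\sum_iX^i(X^i)^\top$. Lemma~\ref{lem:hash} gives $\|\Gamma-\sigma\Pi\|_*=O(\eta^{12}v)$ and $\E|\one^\top X|=O(\eta^6v)$. Independence gives $\E\|\sum_iX^i\|_1\le v\sqrt N$ and
\[
\E\|\Gamma_N-\Gamma\|_*\le\sqrt v\,\bigl(\E\|\Gamma_N-\Gamma\|_F^2\bigr)^{1/2}\le\sqrt{v^3/N}\le\eta^3v.
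\]
By Markov's inequality, we may fix a sample for which
\begin{gather*}
\sum_i\|X^i-\widehat X^i\|_1=O(\eta Nv),\qquad\|\Gamma_N-\sigma\Pi\|_*=O(\eta^3v),\\
\sum_i|\one^\top X^i|+\Bigl\|\sum_iX^i\Bigr\|_1=O(\eta^6Nv).
\end{gather*}

\emph{Regularising.} In the zero-one matrix with rows $X^i+\rho\one$, first change as few entries as possible to make every row sum $k$. While some column sum exceeds $tk$, another is below $tk$, and some row has a one in the first column and a zero in the second. Swap these two entries. This process yields a regular matrix $A_1$ after $O(\eta^6Nv)$ changes in total. Let $\Lambda_1$ be its matrix $\Lambda$. The inequality $\|F^\top G\|_*\le\|F\|_F\|G\|_F$ shows that the changes move $\Gamma_N$ by $O(\eta^3v)$ in trace norm. Hence $\|\Lambda_1-\Pi\|_*=O(\eta^3v)$.

\emph{Controlling small eigenvalues.} Let $A_2$ consist of all cyclic shifts of $t'=\lceil\eta t\rceil$ independent uniform $k$-subsets of $\mathbb Z_v$. It is regular, and its matrix $\Lambda_2$ is circulant. The eigenvalue at frequency $\ell\ne0$ is the mean of $t'$ independent copies of
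\[
Z=\frac1{\sigma v}\Bigl|\sum_{j\in S}e^{2\pi\mathrm i\ell j/v}\Bigr|^2,
\]
where $S$ is a uniform $k$-subset. We have $\E Z=1$, and $\E Z^2=O(1)$ by Hoeffding's inequality for sampling without replacement~\cite{hoeffding}. For $u\ge0$, $\E e^{-uZ}\le\exp(-u+u^2\E Z^2/2)$. So this eigenvalue is below $1-\eta$ with probability $e^{-\Omega(t'\eta^2)}=o(1/v)$. Fix $A_2$ with $\Lambda_2\succeq(1-\eta)\Pi$.

Let $A$ consist of the rows of $A_1$ and $A_2$. It has $O(v^{1+6c})$ rows, and a fraction $\theta=\Theta(\eta)$ of them come from $A_2$. Thus $\Lambda\succeq(1-\theta)\Lambda_1+\theta(1-\eta)\Pi$. The function $\psi(\lambda)=1/((1-\theta)\lambda+\theta(1-\eta))$ is convex and decreasing on $[0,\infty)$, so
\[
\psi(\lambda)\le\psi(1)+|\lambda-1|\,\psi(0)=1+O(\eta^2)+O(|\lambda-1|/\eta).
\]
Summing over the eigenvalues of $\Lambda_1$ gives $\tr\Lambda^{-1}=(v-1)(1+O(\eta^2))$. By~\eqref{eq:regular}, $\E[(1+\kappa\xi_j)\|\Lambda^{-1}\xi-\xi\|_2^2]=O(\eta^2v)$ for every $j$. As $\|\xi\|_2^2=\sigma(v-1)$, the triangle inequality in $L_2$ and Lemma~\ref{lem:risk} show that the excess risk is $O(\eta)$.

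\emph{Overlap with a design.} Attach $\widehat X^i$ to row $i$ of $A_1$, and the zero vector to each row of $A_2$. Let $\widehat\xi\in\mathcal L$ be the vector attached to the random row $B$. Then $\E\|\xi^B-\widehat\xi\|_1=O(\eta v)$.

For any coupled design, put $y=\one_{B^*}-(k^*/v)\one$. Then $\|y\|_\infty\le1$ and $\E[yy^\top]\preceq I$, so the projection of $y$ onto $\mathcal L$ has mean squared norm at most $\dim\mathcal L$. Since $v\ge2^{129(m-1)}$, Cauchy--Schwarz gives
\[
|\E\langle y,\widehat\xi\rangle|\le\sqrt{v\dim\mathcal L}\;O(m9^m)=O\bigl(vm(9/16)^m\bigr)=O(\eta v).
\]
Hence $\E\langle y,\xi^B\rangle=O(\eta v)$. Finally, $\langle y,\xi^B\rangle=|B\cap B^*|-kk^*/v$.
\end{IEEEproof}

\section{Future work}

Equation~\eqref{eq:main} is tight for the distance of Definition~\ref{def:dist}. For average Hamming distance, Theorems~\ref{thm:upper} and~\ref{thm:far} place the threshold for excess risk only between $v^{-1/2}$ and $v^{-10^{-6}}$. We have not optimised the second exponent, and we do not know the correct one.

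Our constants depend on $\eps$. When $\eps$ grows with $v$ the blocks become sparse, and the padding mass in Lemma~\ref{lem:complete} grows by a factor of order $\rho^{-2}$. That regime remains open, as does the exact rate for $\delta=o(v^{-3/2})$.

Finally, the design in Theorem~\ref{thm:upper} may have many more blocks than $Q$ has outputs. It would be useful to know when a nearly optimal protocol is close to an exactly optimal one with comparable communication.

\end{document}
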